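\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{question}{Question}
\newtheorem{maintheorem}{Main Theorem}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\F}{\mathbb F_2}
\newcommand{\E}{\mathbb E}
\newcommand{\A}{\mathcal A}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\poly}{poly}

\title{A Quantum Query Advantage for Sparse Random Optimization\\ Between the Reconstruction and Condensation Thresholds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
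On sparse random constraint problems, decoded quantum interferometry (DQI) with local decoders stops at the tree reconstruction threshold. Augustino et al.\ therefore pointed to the range between reconstruction and condensation as the place where a quantum advantage might remain. We prove such an advantage, in the query model, for finding and for approximating solutions. Our instances have $n$ variables of $\poly(n)$ bits each, coupled by interleaved random linear constraints on a random $k$-uniform hypergraph of average degree $D$, where $\log^kn\ll D\le\sqrt n$. Each variable must also lie in a random domain of constant density, given by a membership oracle. In terms of a load parameter $\gamma$, reconstruction begins at $\gamma=1$ and condensation occurs at $\gamma=k$. First, we show that the classical query complexity jumps exactly at reconstruction. For $\gamma<1$, $O(n)$ queries suffice. For $\gamma>1$, every classical algorithm needs $\exp(\Omega(D^{1/k}))$ queries, even if it may violate a small constant fraction of the constraints of each kind. Second, for every $1<\gamma<k$ and every density above an explicit value, a polynomial-time version of DQI satisfies all constraints with $O(n)$ queries. Its decoder is nonlocal and recovers only the positions of the errors. Neither proof uses an algebraic code.
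\end{abstract}

\section{Introduction}\label{sec:intro}

Decoded quantum interferometry (DQI)~\cite{JSW}, which builds on Regev's reduction~\cite{Regev}, addresses the problem Max-LINSAT. Given a matrix $B$ and sets $F_j$, the task is to find $z$ with
\begin{equation}\label{eq:linsat}
(Bz)_j\in F_j\qquad\text{for as many rows $j$ as possible.}
\end{equation}
DQI converts this task into decoding the code $\ker B^\top$. When $B$ generates a folded Reed--Solomon code and the sets $F_j$ are given by a random oracle, this approach provably outperforms every efficient classical algorithm~\cite{YZ,Kramer}. It is natural to ask whether the algebraic code can be replaced by a sparse random system.

The evidence so far has been negative. Augustino et al.~\cite{Augustino} studied random regular instances with fixed degrees and a fixed alphabet. They proved that local decoders fail whenever the Gibbs measure has tree reconstruction, and Jordan, Nguyen, and Zhou~\cite{JNZ} independently found this threshold for belief propagation with quantum messages. Classical samplers are expected to reach the same threshold, and this has been proved for related problems~\cite{GZ}. For Max-XORSAT, Augustino et al.\ also showed that the optimal decoder works up to the larger condensation threshold. Gaussian elimination gives efficient decoders in part of the intermediate range. However, the values reached with these decoders have been matched by variants of Prange's classical algorithm~\cite{Prange,Shutty,Zhou}.

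The first open problem of~\cite{Augustino} asks for an efficient nonlocal decoder that breaks this pattern. We consider the following version of it.

\begin{question}\label{q:main}
Is there a sparse random ensemble on which an efficient decoder succeeds between the reconstruction and condensation thresholds, and on which DQI then finds assignments that no efficient classical algorithm can match?
\end{question}

For explicitly given instances, a positive answer would imply $\mathsf P\ne\mathsf{NP}$. We therefore work with membership oracles, as in~\cite{YZ,Kramer}. Only the domains of single variables are given by the oracle. The hypergraph and all interactions between variables are public, and classical algorithms may use unlimited computation.

\paragraph{Our results.} We answer Question~\ref{q:main} affirmatively in this model, for an ensemble with large alphabets and growing degree, which may be polylogarithmic. The ensemble has a load parameter $\gamma$, with reconstruction threshold $1$ and condensation threshold $k$. Below reconstruction, a greedy algorithm finds a solution. Above it, no classical algorithm with polynomially many queries comes close to one (Main Theorem~\ref{thm:classical}). Reconstruction is thus the exact threshold for all classical algorithms on this ensemble, including those based on linear algebra. At every load between the two thresholds, and for dense enough domains, DQI finds a solution in polynomial time (Main Theorem~\ref{thm:quantum}). Its output can be verified with $n$ classical queries.

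\paragraph{Limitations.} We do not settle the open problem of~\cite{Augustino} for fixed alphabets and degrees. A superpolynomial query separation requires a superpolynomial alphabet, since otherwise the whole oracle can be read. The growth of the degree is a requirement of our proofs. Our linear constraints are also interleaved: each variable is a matrix, and a constraint acts in the same way on all its columns. The decoder depends on this.

\paragraph{Related work.} The closest results are the search separation of Yamakawa and Zhandry~\cite{YZ} and its extension to approximate optimization by Kramer et al.~\cite{Kramer}. Both use folded Reed--Solomon codes twice, for decoding and for list recovery. To our knowledge, no superpolynomial separation for search or optimization was known for a sparse random linear system. Section~\ref{sec:related} lists the ideas that we take from earlier work.

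\section{Overview of results}\label{sec:overview}

\subsection{The ensemble}

Fix an integer $k\ge2$ and rational numbers $\gamma>0$ and $\theta\in(0,1)$. Let $D=D(n)$ be an integer with $D/\log^kn\to\infty$ and $D\le\sqrt n$. Put
$$
m=\lfloor nD/k\rfloor,\qquad t=\lceil\log_2^2n\rceil,\qquad s=\lceil tD/\gamma\rceil,\qquad r=n(s+1).
$$
There are $n$ variables $z_a$, with values in the alphabet $\A=\F^{s\times r}$. An instance has two kinds of constraints, and all random choices are independent.
\begin{itemize}
\item \emph{Linear constraints.} For $j\in[m]$, choose uniformly a $k$-element set $\partial j\subseteq[n]$, a matrix $A_j\in\F^{t\times s}$, and an offset $x_{0,j}\in\A$. Constraint $j$ requires
$$
A_j\Big(x_{0,j}+\sum_{a\in\partial j}z_a\Big)=0 .
$$
\item \emph{Domain constraints.} For $a\in[n]$, let $S_a$ contain each element of $\A$ with probability $\theta$. The constraint requires $z_a\in S_a$.
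\end{itemize}
The linear constraints are given explicitly. A query $(a,y)$ returns $\one[y\in S_a]$, and quantum algorithms may query in superposition. A \emph{solution} satisfies all constraints of both kinds.

Let $B\in\{0,1\}^{m\times n}$ be the incidence matrix of the hypergraph. The instance has the form~\eqref{eq:linsat} for the zero-one matrix obtained by stacking $B$ on the identity. The constraints at a variable impose about $tD$ equations on each of its columns, which has $s$ entries. The \emph{load} $\gamma$ is the ratio of these two numbers. Proposition~\ref{prop:thresholds} shows that the reconstruction threshold is $\gamma=1$ and the condensation threshold is $\gamma=k$.

\subsection{Main results}

\begin{maintheorem}[The classical threshold]\label{thm:classical}
For the ensemble above, the following hold.
\begin{enumerate}
\item Let $\gamma<1$. With probability $1-o(1)$ over the instance, a classical algorithm samples a solution within $o(1)$ of uniform in total variation, in polynomial expected time and with $O(n)$ expected queries.
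\item Let $\gamma>1$ and $\delta>0$. There are $\varepsilon,\kappa>0$ such that the following holds with probability $1-o(1)$ over the linear constraints. Call an assignment \emph{good} if it violates at most $\varepsilon m$ linear constraints and at most
$$
\Big((1-\theta)\big(1-\gamma^{-1/(k-1)}\big)-\delta\Big)n
$$
domain constraints. Every classical algorithm with at most $\exp(\kappa D^{1/k})$ queries outputs a good assignment with probability at most $e^{-\kappa n}$, over the domains and its own randomness.
\end{enumerate}
\end{maintheorem}

The query bound is superpolynomial for every permitted $D$. It is $\exp(n^{\Omega(1)})$ when $D=n^{\Omega(1)}$.

For $1<\gamma<k$, let $\tau_\gamma\in(0,1)$ be the solution of
\begin{equation}\label{eq:tau}
\gamma\,(1+\tau+\dots+\tau^{k-1})=k .
\end{equation}

\begin{maintheorem}[DQI between the thresholds]\label{thm:quantum}
Let $1<\gamma<k$. In each of the following cases, a polynomial-time quantum algorithm with $O(n)$ queries achieves the stated result with probability $1-o(1)$, over the instance and its measurements.
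\begin{enumerate}
\item If $\theta>1-\tau_\gamma$, it prepares the uniform superposition of all solutions up to error $o(1)$. In particular, it finds a solution.
\item If $\theta\le1-\tau_\gamma$ and $\delta>0$ is fixed, it satisfies all linear constraints and a fraction at least
$$
\Big(\sqrt{\theta(1-\tau_\gamma)}+\sqrt{(1-\theta)\tau_\gamma}\Big)^2-\delta
$$
of the domain constraints.
\end{enumerate}
\end{maintheorem}

In case~1, the decoding problem induced by DQI has an efficient decoder with block success $1-o(1)$ (Corollary~\ref{cor:decoder}). For every $\theta$, case~1 covers a nonempty interval of loads that starts at $1$, and this interval grows to $(1,k)$ as $\theta\to1$. The resulting picture is as follows.

\begin{center}
\begin{tabular}{@{}lll@{}}
\toprule
Load & Phase & Queries to find a solution\\
\midrule
$\gamma<1$ & no reconstruction & classical $O(n)$\\
$1<\gamma<k$ & reconstruction & classical $\exp(\Omega(D^{1/k}))$; quantum $O(n)$ if $\theta>1-\tau_\gamma$\\
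$\gamma>k$ & no solution & --\\
\bottomrule
\end{tabular}
\end{center}

For example, take $k=2$, $\theta=1/2$, and $\gamma=1.3$. Then $\tau_\gamma=7/13$, so DQI satisfies every constraint. An efficient classical algorithm that satisfies the linear constraints leaves more than $11\%$ of the variables outside their domains, with high probability.

\subsection{Outline of the proofs}

\paragraph{Decoding only the positions.} Write the indicator of each domain as a constant plus a function of mean zero. The target state then becomes a superposition, over sets $T$ of variables, of states $\ket{\psi_T}$ that carry the mean-zero factors on $T$. In the Fourier basis, $T$ is the set of error positions. The errors cannot be recovered, because each linear constraint inside $T$ gives dual codewords supported on $T$. We avoid this by preparing $\ket{\psi_T}$ directly, so that only the label $T$ has to be erased. Because of the interleaving, a Fourier sample of $\ket{\psi_T}$ contains $r$ independent vectors from a subspace that determines $T$. One row reduction then finds $T$. Both steps work as long as no variable is determined by the other variables of $T$. For a random set of density below $\tau_\gamma$, this holds with high probability.

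\paragraph{Predicting the output.} For $\gamma>1$, any fraction above $1/\gamma$ of the constraints at a variable determines it. Stop a classical algorithm when it has queried a large enough part of its eventual output, and reveal a sparse random sample of those queries. The sample identifies the other queried output values, and these determine most of the values not yet queried. The advice is short, so the predicted values cannot lie in their domains much more often than chance allows.

\section{Preliminaries}\label{sec:prelim}

Implied constants may depend on the fixed parameters, and $n$ is always large. We write $j\ni b$ for $b\in\partial j$. For $U\subseteq[n]$, let $d_U(b)$ be the number of constraints $j\ni b$ with $\partial j\setminus\{b\}\subseteq U$.

\begin{lemma}[Typical linear constraints]\label{lem:typical}
With probability $1-o(1)$, the following hold.
\begin{enumerate}[label=(P\arabic*)]
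\item Every variable lies in $(1+o(1))D$ linear constraints.
\item Any two variables lie together in at most $4$ constraints.
\item For every $U\subseteq[n]$, all but $O(nD^{-1/4})$ variables $b$ have $d_U(b)\ge\big((|U|/n)^{k-1}-D^{-1/4}\big)D$.
\item For every $b$ and all distinct $y,y'\in\A$, at most $(1/\gamma+3/t)D$ constraints $j\ni b$ have $A_jy=A_jy'$.
\end{enumerate}
\end{lemma}

\begin{proof}
(P1) is the Chernoff bound, since $D/\log n\to\infty$. The number of constraints containing a given pair is binomial with mean $O(n^{-1/2})$. It is at least $5$ with probability $O(n^{-5/2})$, which gives (P2).

For $X,U\subseteq[n]$, the quantity $\sum_{b\in X}d_U(b)$ is a sum of $m$ independent terms in $[0,k]$, with mean $D|X|(|U|/n)^{k-1}+O(D)$. By Hoeffding's inequality, it falls below its mean by $k\sqrt{mn}=O(n\sqrt D)$ with probability at most $e^{-2n}$. A union bound covers all $4^n$ pairs. If $X$ is the set of exceptions in (P3), we obtain $|X|D^{3/4}=O(n\sqrt D)$.

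For (P4), pass to a nonzero column $v$ of $y-y'$. Given (P1), there are at most $2^s2^{2D}$ choices of $v$ and of a set of constraints at $b$. If the set has more than $(1/\gamma+3/t)D$ elements, all its matrices annihilate $v$ with probability at most $2^{-tD/\gamma-3D}$. So (P4) fails at $b$ with probability at most $2^{1-D}$.
\end{proof}

By (P2), a constraint at $b$ shares a second variable with at most $3(k-1)$ other constraints at $b$. Greedy coloring therefore gives the following fact.
\begin{equation}\label{eq:classes}
\parbox{0.86\textwidth}{The constraints at $b$ split into at most $3k$ classes, such that two constraints of the same class share only the variable $b$.}
\end{equation}

\begin{lemma}[Typical domains]\label{lem:domains}
With probability $1-o(1)$, every $S_a$ has density $\theta\pm2^{-r/3}$ in every affine subspace of $\A$ of dimension at least $r$.
\end{lemma}

\begin{proof}
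There are at most $2^{sr(sr+1)}$ affine subspaces, and $s,n\le r$. For each subspace and each $a$, Hoeffding's inequality bounds the failure probability by $2\exp(-2^{r/3})$.
\end{proof}

\section{DQI for interleaved codes}\label{sec:dqi}

In this section $L\subseteq(\F^s)^n$ is an arbitrary linear code, given by a basis. An element of $\A^n$ has $r$ columns, each in $(\F^s)^n$. Let $L^r$ be the set of elements whose columns all lie in $L$. Fix $z^0\in\A^n$ and put $\Lambda=z^0+L^r$. For $T\subseteq[n]$, let
$$
L_T=\{u\in L:u_a=0\text{ for all }a\in T\}.
$$

\begin{definition}
A set $T\subseteq[n]$ is \emph{loose} if, for every $a\in[n]$, some $u\in L_{T\setminus\{a\}}$ has $u_a\ne0$.
\end{definition}

Fix a rational $\tau\in[0,1)$. A \emph{$\tau$-random set} has law $\pi(T)=\tau^{|T|}(1-\tau)^{n-|T|}$. Define
$$
g_a(y)=\frac{\one[y\in S_a]-\theta}{\sqrt{\theta(1-\theta)}},\qquad
\ket\Psi=|\Lambda|^{-1/2}\sum_{z\in\Lambda}\prod_{a=1}^n\Big(\sqrt{1-\tau}+\sqrt\tau\,g_a(z_a)\Big)\ket z .
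$$
The random variables $g_a(y)$ are independent, with mean zero and variance one. In this section, $\E$ averages over the domains.

\begin{theorem}[State preparation]\label{thm:prepare}
Let $\eta$ be the probability that a $\tau$-random set is not loose. There is a unitary circuit $\mathcal U$ of size $\poly(n,s)$, with $O(n)$ queries, such that
$$
\E\,\big\|\,\mathcal U\ket0-\ket0\ket\Psi\big\|^2\le12\eta+O(n^22^{-n}).
$$
\end{theorem}

We use one subroutine. Its gates have fixed computable angles, and we omit the exponentially small error of synthesizing such gates.

\begin{lemma}\label{lem:rotate}
There is a circuit with $O(1)$ membership queries to a set $X\subseteq\F^r$ that has the following property. If $X$ has density $\theta'$, the circuit maps the uniform state $\ket+$ to a state within $O(|\theta'-\theta|)$ of
$$
\ket f=2^{-r/2}\sum_{\lambda\in\F^r}\frac{\one[\lambda\in X]-\theta}{\sqrt{\theta(1-\theta)}}\,\ket\lambda .
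$$
\end{lemma}

\begin{proof}
Let $\ket X$ and $\ket{X^c}$ be the uniform states on $X$ and on its complement. Phase shifts on $X$ and phase shifts on $\ket+$ preserve the plane that these two states span. Suppose that $\theta'=\theta$. Then $\ket f$ is a unit vector in this plane orthogonal to $\ket+$. Exact amplitude amplification~\cite[Section~2.1]{BHMT} gives products $G_1$ and $G_0$ of $O(1)$ such phase shifts that map $\ket+$ to $\ket X$ and to $\ket{X^c}$, up to phases. Hence $G_1^\dagger G_0\ket+$ equals $\ket f$ up to a known phase, which we correct.

For general $\theta'$, use the same circuit. In the basis $\ket X,\ket{X^c}$, both its output and $\ket f$ are smooth functions of $\theta'$ near $\theta$. Away from $\theta$, the claim holds because both vectors have bounded norm.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:prepare}]
Expanding the product gives $\ket\Psi=\sum_T\sqrt{\pi(T)}\ket{\psi_T}$, where
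$$
\ket{\psi_T}=|\Lambda|^{-1/2}\sum_{z\in\Lambda}\prod_{a\in T}g_a(z_a)\ket z .
$$
Independence gives
\begin{equation}\label{eq:moments}
\E\ket{\psi_T}\bra{\psi_{T'}}=0\quad(T\ne T'),\qquad
\E\ket{\psi_T}\bra{\psi_T}=\frac1{|\Lambda|}\sum_{\substack{z,z'\in\Lambda\\z-z'\in(L_T)^r}}\ket z\bra{z'} .
\end{equation}
Put $\ket\Xi=\sum_T\sqrt{\pi(T)}\ket T\ket{\psi_T}$. By~\eqref{eq:moments}, the vectors $\psi_T$, $\Psi$, and $\Xi$ all have expected squared norm one. We first prepare $\Xi$ approximately and then erase $T$.

\emph{Step 1: preparing $\Xi$.} Prepare the product state $\sum_T\sqrt{\pi(T)}\ket T$. The following operations are controlled on $T$, and their classical work registers are uncomputed. Gaussian elimination decides whether $T$ is loose. If it is not, do nothing.

If $T$ is loose, compute for each $a\in T$ a vector $u^a\in L_{T\setminus\{a\}}$ with $u^a_a\ne0$. These vectors are linearly independent. Extend them to a basis of $L$ by vectors $v^i$. Every $z\in\Lambda$ has a unique representation
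$$
z=w+\sum_{a\in T}u^a\lambda_a^\top,\qquad w=z^0+\sum_iv^i\omega_i^\top,\qquad\lambda_a,\omega_i\in\F^r .
$$
For $a\in T$ we have $z_a=w_a+u^a_a\lambda_a^\top$, which involves no other $\lambda_b$. In these coordinates, $\ket{\psi_T}$ is therefore the uniform superposition over $\omega$ of
$$
\ket\omega\bigotimes_{a\in T}\ket{f_a},\qquad\ket{f_a}=2^{-r/2}\sum_\lambda g_a(w_a+u^a_a\lambda^\top)\ket\lambda .
$$
Prepare uniform states on $\omega$ and on all $\lambda_a$. Apply Lemma~\ref{lem:rotate} to each register $\lambda_a$, controlled on $\omega$, and call the result $\ket{\tilde f_a}$. Then convert the coordinates to $z$ by a reversible affine map. This uses $O(1)$ queries for each variable.

Fix $T$ and $\omega$. The map $\lambda\mapsto w_a+u^a_a\lambda^\top$ is injective, so the density $\theta'$ in Lemma~\ref{lem:rotate} is an average of $2^r$ independent Bernoulli variables. Thus $\E\|\tilde f_a-f_a\|^2=O(2^{-r})$. Factors with different $a$ are independent, $\E\|f_a\|^2=1$, and $\|\tilde f_a\|=1$. Replacing one factor at a time gives
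$$
\Big(\E\Big\|\bigotimes_a\tilde f_a-\bigotimes_af_a\Big\|^2\Big)^{1/2}=O(n2^{-r/2}).
$$
Different pairs $(T,\omega)$ are orthogonal. For a set that is not loose, the expected squared error is at most $4$. So the prepared state has expected squared distance at most $4\eta+O(n^22^{-n})$ from $\Xi$.

\emph{Step 2: erasing $T$.} For $\xi\in\A^n$, let $M(\xi)\subseteq(\F^s)^n$ be the space of vectors orthogonal to all $r$ columns of $\xi$. Define
$$
\operatorname{dec}(\xi)=\{a:u_a=0\text{ for every }u\in M(\xi)\}.
$$
Let $\mathcal W$ apply Hadamard gates to the register $z$, add the indicator vector of $\operatorname{dec}(\xi)$ to the register $T$, and apply Hadamard gates again. Let $\Pi_T$ be the projector onto the event $\operatorname{dec}(\xi)=T$ in the Hadamard basis. It does not depend on the domains, so~\eqref{eq:moments} gives
$$
\E\,\bra0\bra\Psi\mathcal W\ket\Xi=\sum_T\pi(T)\operatorname{tr}\big(\Pi_T\,\E\ket{\psi_T}\bra{\psi_T}\big).
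$$
By~\eqref{eq:moments}, $\E\ket{\psi_T}\bra{\psi_T}$ is a mixture of uniform superpositions over cosets of $(L_T)^r$. Measured in the Hadamard basis, it yields $\xi$ whose $r$ columns are independent and uniform in $L_T^\perp$. They span $L_T^\perp$ except with probability at most $2^{ns-r}=2^{-n}$. In that case $M(\xi)=L_T$, and for loose $T$ this gives $\operatorname{dec}(\xi)=T$. The overlap above is therefore at least $1-\eta-2^{-n}$, and
$$
\E\,\big\|\mathcal W\ket\Xi-\ket0\ket\Psi\big\|^2\le2\eta+2^{1-n}.
$$
The inequality $\|x+y\|^2\le2\|x\|^2+2\|y\|^2$ combines the two steps.
\end{proof}

\section{Loose sets in random instances}\label{sec:loose}

We now take
$$
L=\Big\{u\in(\F^s)^n:A_j\sum_{a\in\partial j}u_a=0\text{ for all }j\Big\}.
$$
If the linear constraints are consistent, the assignments that satisfy them form a coset $\Lambda$ of $L^r$.

\begin{proposition}[Random sets are loose]\label{prop:loose}
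Fix $\tau\in[0,1)$ with $\gamma(1+\tau+\dots+\tau^{k-1})<k$. With probability $1-o(1)$ over the hypergraph and the matrices, the linear constraints are consistent for every offset, $\dim L=sn-tm$, and a $\tau$-random set is loose with probability $1-o(1)$.
\end{proposition}

Fix a hypergraph that satisfies (P1) and (P2). Let $\mu=(1+\tau+\dots+\tau^{k-1})/k$, so that $\gamma\mu<1$. Choose a constant $\alpha>0$ with
\begin{equation}\label{eq:alpha}
\frac{1-\alpha}{\gamma(\mu+\alpha)}\ge1+\alpha .
\end{equation}
Call $T$ \emph{balanced} if every variable $b$ satisfies
$$
\ell_T(b):=\sum_{j\ni b}\frac1{|(\partial j\setminus T)\cup\{b\}|}\le(\mu+\alpha)D .
$$
For $b\notin T$, this is the share of $b$ when each constraint is divided equally among its variables outside $T$.

\begin{lemma}[Rank of row subsets]\label{lem:rank}
Let $T$ be balanced, and let $J$ be a set of constraints, none of which is contained in $T$. The submatrix $B_{J,T^c}$ has rank at least $(1-\alpha)|J|/((\mu+\alpha)D)$ over $\F$.
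\end{lemma}

\begin{proof}
Give the variables outside $T$ independent uniform labels in $[0,1]$. Call $b\notin T$ a \emph{leader} if it has the largest label in $\partial j\setminus T$ for some $j\in J$. Choosing one such row for each leader gives a triangular submatrix with ones on its diagonal. The rank is therefore at least $\sum_{b\notin T}\varphi_b$, where $\varphi_b$ is the probability that $b$ is a leader.

Let $d_b$ count the constraints of $J$ at $b$, and put $w_b=\sum_{j\in J,\,j\ni b}1/|\partial j\setminus T|$. Then $\sum_{b\notin T}w_b=|J|$ and $w_b\le\min\{d_b,(\mu+\alpha)D\}$. It suffices to show that
$$
(1-\alpha)w_b\le(\mu+\alpha)D\,\varphi_b .
$$
By~\eqref{eq:classes}, at least $d_b/(3k)$ of these constraints pairwise share only $b$. Conditioning on the label $x$ of $b$ gives
$$
\varphi_b\ge1-\int_0^1(1-x^{k-1})^{d_b/(3k)}\,dx .
$$
This is at least $1-\alpha$ once $d_b$ exceeds a constant $d_0$, and the inequality follows in that case. If $1\le d_b\le d_0$, then $\varphi_b\ge1/k$ and $w_b\le d_0$, and it follows from $D\to\infty$. If $d_b=0$, then $w_b=0$.
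\end{proof}

\begin{lemma}[Surjectivity]\label{lem:onto}
Fix a balanced set $T$. Except with probability $n^{-\omega(1)}$ over the matrices, the map
$$
F_T:(u_b)_{b\notin T}\longmapsto\Big(A_j\sum_{b\in\partial j\setminus T}u_b\Big)_{j:\,\partial j\not\subseteq T}
$$
is onto. The probability bound does not depend on $T$.
\end{lemma}

\begin{proof}
If $F_T$ is not onto, there is a nonzero family $(y_j)$ of vectors in $\F^t$, indexed by the constraints not contained in $T$, with $\sum_{j\ni b}A_j^\top y_j=0$ for every $b\notin T$. Fix a family with support $J$. The vectors $A_j^\top y_j$ for $j\in J$ are independent and uniform in $\F^s$, so these equations hold with probability $2^{-s\rank B_{J,T^c}}$. By Lemma~\ref{lem:rank} and~\eqref{eq:alpha}, this is at most $2^{-(1+\alpha)t|J|}$. There are at most $2^{t|J|}$ families with support $J$. The total probability is at most $(1+2^{-\alpha t})^m-1=n^{-\omega(1)}$.
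\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:loose}]
The empty set is balanced because $\mu\ge1/k$. Lemma~\ref{lem:onto} for $T=\emptyset$ gives the first two claims.

Let $T$ be $\tau$-random. Each term of $\ell_T(b)$ has mean
$$
\E\frac1{1+\operatorname{Bin}(k-1,1-\tau)}=\int_0^1\big(\tau+(1-\tau)x\big)^{k-1}dx=\mu .
$$
The sum depends on the memberships of $O(D)$ variables, and by (P2) each of them changes it by at most $4$. By McDiarmid's inequality, $\ell_T(b)\le(\mu+\alpha/2)D$ for all $b$, except with probability $ne^{-\Omega(D)}$. In that case all $n$ sets $T\cup\{a\}$ are balanced. These sets are independent of the matrices, so all maps $F_{T\cup\{a\}}$ are onto with probability $1-o(1)$.

We show that $T$ is then loose. Fix $a$ and put $T'=T\cup\{a\}$. Each constraint with $a\in\partial j\subseteq T'$ contributes one to $\ell_{T'}(a)$. The matrices of these constraints therefore have at most $t(\mu+\alpha)D<s$ rows in total, and some $u_a\ne0$ lies in all their kernels. Put $u_b=0$ for $b\in T\setminus\{a\}$. All equations inside $T'$ now hold. Since $F_{T'}$ is onto, the variables outside $T'$ can be chosen to satisfy the remaining equations. This gives $u\in L_{T\setminus\{a\}}$ with $u_a\ne0$.

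Thus $T$ is loose with probability $1-o(1)$ over $T$ and the matrices jointly. Markov's inequality completes the proof.
\end{proof}

\begin{proof}[Proof of Main Theorem~\ref{thm:quantum}]
For any rational $\tau<\tau_\gamma$, Proposition~\ref{prop:loose} and Theorem~\ref{thm:prepare} prepare $\ket\Psi$ with expected squared error $o(1)$.

In case~1, take $\tau=1-\theta$. Then $\sqrt{1-\tau}+\sqrt\tau\,g_a(y)=\theta^{-1/2}\one[y\in S_a]$, so $\ket\Psi$ is proportional to the uniform superposition of the solutions.

In case~2, fix $z\in\Lambda$ and weight the law of the domains by $|\Lambda|\,|\langle z|\Psi\rangle|^2$. Under this weighting, the events $z_a\in S_a$ are independent, each with probability
$$
\sigma(\tau)=\Big(\sqrt{\theta(1-\tau)}+\sqrt{(1-\theta)\tau}\Big)^2 .
$$
By Hoeffding's inequality, the component of $\ket\Psi$ on assignments that satisfy fewer than $(\sigma(\tau)-\delta/2)n$ domain constraints has expected squared norm at most $e^{-\delta^2n/2}$. Choose $\tau<\tau_\gamma$ with $\sigma(\tau)\ge\sigma(\tau_\gamma)-\delta/2$, and measure.
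\end{proof}

The algorithm also solves the decoding problem in the form considered in~\cite{Augustino}. Let $\Phi(x,z)$ be the normalized product amplitude function proportional to $\prod_j\one[A_jx_j=0]\prod_a\one[z_a\in S_a]$. The dual codewords are $(c,B^\top c)$ for $c\in\A^m$, and the decoder must recover $c$ from
$$
\ket{\psi^\Phi_c}=\sum_{x,z}\Phi(x,z)(-1)^{c\cdot(x+Bz)}\ket{x,z}.
$$

\begin{corollary}[An efficient decoder]\label{cor:decoder}
Let $1<\gamma<k$ and $\theta>1-\tau_\gamma$. A polynomial-time decoder with $O(n)$ queries recovers $c$ with probability $1-o(1)$, averaged over the instance.
\end{corollary}

\begin{proof}
We invert the preparation circuit, as in~\cite{CH,Augustino}. Assume the conclusions of Lemma~\ref{lem:domains} and Proposition~\ref{prop:loose}, with $\tau=1-\theta$. The change of variables $x_0=x+Bz$ turns $\ket{\psi^\Phi_c}$ into
$$
N\,|\A|^{-m/2}\sum_{x_0}(-1)^{c\cdot x_0}\ket{x_0}\ket{\Psi_{x_0}},\qquad N=\prod_a\Big(\frac{\theta|\A|}{|S_a|}\Big)^{1/2}=1+o(1),
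$$
where $\Psi_{x_0}$ is the vector $\Psi$ for the offset $x_0$. Apply $\mathcal U^\dagger$, controlled on $x_0$. Theorem~\ref{thm:prepare} holds for every offset, so this clears the second register with expected squared error $o(1)$. Hadamard gates on the first register then give $c$.
\end{proof}

\section{The classical threshold}\label{sec:classical}

\subsection{Below reconstruction}

\begin{proof}[Proof of part~1 of Main Theorem~\ref{thm:classical}]
The matrices at one variable have $(1+o(1))tD=(\gamma+o(1))s$ rows in total. Since $\gamma<1$, these rows are linearly independent except with probability $2^{-\Omega(s)}$. Assume this at every variable, and assume the conclusion of Lemma~\ref{lem:domains}.

Assign the variables in order. At variable $a$, the constraints whose last variable is $a$ define a nonempty affine subspace of $\A$. Its dimension is at least $r$ and does not depend on the earlier values. Draw uniform points from it until one lies in $S_a$, which takes $O(1)$ expected queries. Every solution is produced with the same probability up to a factor $(1\pm O(2^{-r/3}))^n=1+o(1)$.
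\end{proof}

\subsection{Above reconstruction}

\begin{proof}[Proof of part~2 of Main Theorem~\ref{thm:classical}]
Fix linear constraints that satisfy (P1)--(P4). Put $\rho=1-\theta$ and $\zeta_0=1-\gamma^{-1/(k-1)}$. We may assume $\delta\le\rho\zeta_0$, since otherwise no assignment is good. Let $\zeta=\zeta_0-\delta/2>0$, and define $\alpha>0$ by
$$
(1-\zeta)^{k-1}=1/\gamma+10\alpha .
$$
A good assignment violates at most $(\rho\zeta-\delta/2)n$ domain constraints. The constants $\varepsilon$ and $\kappa\le\delta^2/16$ are chosen below. Put
$$
h=2\kappa D^{1/k},\qquad p=\frac{\delta^2}{64h},\qquad q=p^{k-1}.
$$
By averaging, we may assume that the algorithm is deterministic. We may also assume that it never repeats a query, and that it has queried all pairs $(b,z_b)$ of its output $z$ when it stops. It then makes at most $Q$ queries, where $Q+1\le e^h$, because $D^{1/k}/\log n\to\infty$.

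\emph{Step 1: a small family of predictors.} A predictor is specified by a time $i\le Q$ and a set $R\subseteq[i]$ with $|R|\le2pn$. It runs the algorithm for $i$ queries. Let $\mathcal L_b$ be the list of values queried for the variable $b$. The queries numbered by $R$ assign values to some variables, which we call \emph{seeds}. The predictor gives up if the algorithm stops early or if two of these queries concern the same variable. Otherwise it makes two passes over the variables.
\begin{enumerate}
\item Consider the constraints at $b$ whose other variables are all seeds. If exactly one value in $\mathcal L_b$ satisfies at least $(1/\gamma+5\alpha)qD$ of them, call it $\tilde z_b$. Otherwise $\tilde z_b$ is undefined.
\item Consider the constraints at $b$ whose other variables all have values under $\tilde z$. If exactly one value in $\A$ satisfies at least $(1/\gamma+5\alpha)D$ of them, call it $\hat z_b$. Otherwise $\hat z_b$ is undefined.
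\end{enumerate}
Let $Y$ be the set of pairs $(b,\hat z_b)$ for which $\hat z_b$ is defined and $\hat z_b\notin\mathcal L_b$. The predictor \emph{wins} if $|Y|\ge(\zeta-\delta/8)n$ and at most $(\rho\zeta-3\delta/8)n$ pairs of $Y$ have $\hat z_b\notin S_b$.

The set $Y$ is determined by the first $i$ answers and contains only unqueried pairs. Given these answers, its pairs fail independently with probability $\rho$. To win, the number of failures must be at least $\delta n/4$ below its mean. Since $|Y|\le n$, this has probability at most $e^{-\delta^2n/8}$. There are at most $(Q+1)^{2pn+1}\le e^{\delta^2n/32+h}$ predictors, and $h=o(n)$. So some predictor wins with probability at most $e^{-\delta^2n/16}$.

It remains to show that some predictor wins whenever the output $z$ is good. Fix domains for which it is good.

\emph{Step 2: the time.} Let $i$ be the first time at which the set
$$
U=\{b:(b,z_b)\text{ has been queried}\}
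$$
has $\lceil(1-\zeta)n\rceil$ elements. Call $b$ \emph{typical} if $z$ violates at most $\alpha D$ linear constraints at $b$ and $d_U(b)\ge(1/\gamma+9\alpha)D$. By counting and (P3), the set $X$ of atypical variables has size at most $\varepsilon n/\alpha+o(n)$. Let $b$ be typical, and set all other variables according to $z$. Then:
\begin{enumerate}[label=(\alph*)]
\item The value $z_b$ satisfies at least $(1/\gamma+8\alpha)D$ constraints at $b$ whose other variables lie in $U$.
\item Every $y\ne z_b$ satisfies at most $(1/\gamma+2\alpha)D$ constraints at $b$.
\end{enumerate}
For (b), note that a constraint satisfied by $y$ is either violated by $z$ or has $A_jy=A_jz_b$, and apply (P4).

\emph{Step 3: the seeds.} Make each $b\in U$ a seed, with the value $z_b$, independently with probability $p$. This determines $R$, and $|R|\le2pn$ with probability at least $1/2$.

For a queried pair $(b,y)$, let $J_{b,y}$ be the set of constraints at $b$ whose other variables lie in $U$ and which $y$ satisfies. Let $N_{b,y}$ count those whose other variables are all seeds. This is the number examined in the first pass, and its mean is $q|J_{b,y}|$. By~\eqref{eq:classes}, it splits into at most $3k$ sums of independent indicators, each of variance at most $2qD$. Bernstein's inequality for each sum gives
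$$
\Pr\big[\,|N_{b,y}-q|J_{b,y}||\ge\alpha qD\,\big]\le6k\exp\Big(-\frac{\alpha^2qD}{45k^2}\Big).
$$
We have $qD=(\delta^2/64)^{k-1}(2\kappa)^{-k}h$. Choose $\kappa$ so small that the last bound is at most $6ke^{-2h}$. There are at most $e^h$ queried pairs. Hence there is a choice of $R$ with $|R|\le2pn$ for which every $N_{b,y}$ is within $\alpha qD$ of its mean. Fix it.

By (a) and (b), the first pass has the following outcome at every typical $b$. If $b\in U$, then $\tilde z_b=z_b$. If $b\notin U$, then $z_b\notin\mathcal L_b$ and $\tilde z_b$ is undefined.

\emph{Step 4: the prediction.} Let $X'$ consist of $X$ and of the variables with more than $\alpha D$ constraints that meet $X$. By (P1), $|X'|\le(1+2k/\alpha)|X|$. Choose $\varepsilon$ so small that $|X'|\le\delta n/10$.

Let $b\notin X'$. On a constraint at $b$ that avoids $X$, the other variables have values under $\tilde z$ exactly when they lie in $U$, and these values agree with $z$. In the second pass, $z_b$ therefore satisfies at least $(1/\gamma+7\alpha)D$ constraints, and every other value satisfies at most $(1/\gamma+3\alpha)D$. So $\hat z_b=z_b$.

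It follows that $Y$ contains $(b,z_b)$ for every $b\notin U\cup X'$, and $|Y|\ge(\zeta-\delta/8)n$. A pair in $Y$ can fail only if $b\in X'$ or $z_b\notin S_b$. The number of failures is at most $(\rho\zeta-\delta/2+\delta/10)n$, so this predictor wins.
\end{proof}

\section{The reconstruction and condensation thresholds}\label{sec:thresholds}

We now justify the names of the two thresholds. The reconstruction problem~\cite{MM} is posed on the tree of depth $\ell\ge2$ in which every constraint has $k$ variables and every non-leaf variable has $D$ constraints. The depth may depend on $n$. Draw the matrices as before and draw a uniform assignment $z^\star$. Then draw the offsets and domains conditioned on $z^\star$ being a solution. An observer sees the instance and the values of $z^\star$ at the leaves.

As in~\cite{Augustino}, condensation is the point where planted and unplanted instances become distinguishable. Let $Z$ be the number of solutions. Given the hypergraph and the matrices, the likelihood ratio of the two laws is $Z$ divided by its expectation.

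\begin{proposition}\label{prop:thresholds}
Each of the following holds with probability $1-o(1)$.
\begin{enumerate}
\item If $\gamma<1$, the posterior law of the root is within $o(1)$ of uniform on its domain. If $\gamma>1$, the observer can determine the root.
\item Given the hypergraph and the matrices, $Z$ has expectation $\bar Z=\theta^n2^{r(sn-tm)}$. If $\gamma<k$, then $Z=(1+o(1))\bar Z$. If $\gamma>k$, then $Z=0$.
\end{enumerate}
\end{proposition}

\begin{proof}
\emph{Part 1, $\gamma<1$.} The posterior given the leaves is an average of posteriors given the values at depth two, so it suffices to treat $\ell=2$. Consider a child $b$ of a constraint $j$ at the root. With high probability, for every such $b$, the $tD$ rows of the matrices at $b$ are linearly independent. Then, for each value of $A_jz_b$, the values $z_b$ that satisfy the constraints below $b$ form an affine subspace of dimension $(s-tD)r\ge r$. By Lemma~\ref{lem:domains}, all these subspaces contain the same number of points of $S_b$, up to a factor $1\pm O(2^{-r/3})$. Planting changes at most one point of each domain and does not affect this estimate. Hence all values in the domain of the root have the same number of extensions, up to a factor $1\pm O(D2^{-r/3})$.

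\emph{Part 1, $\gamma>1$.} Let $\alpha=(1-1/\gamma)/3$. Call every leaf \emph{known}. Call another variable known if its child constraints satisfy (P4) and at most $\alpha D$ of them have a child that is not known. By induction, the leaves determine every known variable. Let $p_i$ be the probability that a variable at height $i$ is not known. Disjoint subtrees are independent, so
$$
p_{i+1}\le2^{1-D}+\Pr[\operatorname{Bin}(D,kp_i)>\alpha D]
$$
whenever $kp_i\le1$. If $p_i\le\alpha/(2k)$, the right side is $e^{-\Omega(D)}$. Since $p_0=0$, this bound holds at every height.

\emph{Part 2.} With probability $1-o(1)$, every $A_j$ has rank $t$, and then $\E Z=\bar Z$. If $\gamma>k$, then $sn<tm$ and $\bar Z\to0$. If $\gamma<k$, Proposition~\ref{prop:loose} with $\tau=0$ shows that $|\Lambda|=2^{r(sn-tm)}$ and that the empty set is loose. Two independent uniform points of $\Lambda$ then agree at a given variable with probability at most $2^{-r}$. If they agree nowhere, the events that they are solutions are independent. Hence $\E Z^2/\bar Z^2\le1+n2^{-r}\theta^{-n}$. This is $1+o(1)$ because $r/n\to\infty$, and Chebyshev's inequality completes the proof.
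\end{proof}

\section{Discussion}\label{sec:discussion}

Our decoder uses Gaussian elimination differently from the erasure decoders that Prange's algorithm matches. In an erasure decoder, the matrix is a submatrix of the instance and the received data form the right-hand side. Here the received data form the matrix. Main Theorem~\ref{thm:classical} shows that, on our ensemble, this use of elimination has no efficient classical counterpart.

\subsection{Relation to other work}\label{sec:related}

From Yamakawa and Zhandry~\cite{YZ} we take the decomposition of a random set into its mean and a part that acts as noise in the Fourier basis. We also take the idea of stopping a classical algorithm when it has queried much of its output. Kramer et al.~\cite{Kramer} added a binomial tail bound to that argument in order to treat approximation, and we use this in Section~\ref{sec:classical}. The formula in case~2 of Main Theorem~\ref{thm:quantum} is the semicircle law of~\cite{JSW}.

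The rank test that locates errors in an interleaved code is due to Metzner and Kapturowski~\cite{MK}. Their decoder then solves for the errors, which is impossible in our setting. Earlier methods combine several errors with the same syndrome by means of list decoding, as described in~\cite{Kramer}. Here exponentially many errors share a syndrome, and Step~1 of Theorem~\ref{thm:prepare} sums over them without listing them. Ragavan and Shutty~\cite{RS} give other quantum algorithms beyond classical decodability, for variants of polynomial intersection.

Our predictors replace algebraic list recovery. Guessing a small sample and propagating it follows exhaustive sampling for dense problems~\cite{AKK} and the use of advice in local list decoding~\cite{STV}. Propagation needs many short dual codewords, and these are what prevent the recovery of the errors. Decoding only the positions is therefore what allows the quantum algorithm and the lower bound to hold for the same code.

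\subsection{Open problems}

\begin{enumerate}
\item \emph{Bounded degree.} Does a superpolynomial separation hold for this type of ensemble with constant $D$? Our lower bound needs each variable to have many constraints among the seeds.
\item \emph{Less interleaving.} Is there an efficient decoder for $r=1$, where each constraint is an unstructured random affine subspace?
\item \emph{Optimal values.} The directions $u^a$ let a classical algorithm place all variables of a loose set in their domains. This satisfies a fraction approaching $\tau_\gamma+(1-\tau_\gamma)\theta$ of the domain constraints. Our upper bound has $\gamma^{-1/(k-1)}$ in place of $\tau_\gamma$. What is the true classical value, and is the quantum value in Main Theorem~\ref{thm:quantum} optimal?
\end{enumerate}

\begin{thebibliography}{99}\small

\bibitem{AKK} S.~Arora, D.~Karger, and M.~Karpinski. Polynomial time approximation schemes for dense instances of NP-hard problems. \emph{J. Comput. Syst. Sci.}, 58(1):193--210, 1999.

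\bibitem{Augustino} B.~Augustino, S.~Chakrabarti, E.~Fontana, D.~Herman, G.~Ozgul, R.~Shaydulin, S.~Sureshbabu, and J.~Watkins. No exponential quantum advantage for decoded quantum interferometry with local quantum decoders. arXiv:2611.12718, 2026.

\bibitem{BHMT} G.~Brassard, P.~H{\o}yer, M.~Mosca, and A.~Tapp. Quantum amplitude amplification and estimation. \emph{Contemp. Math.}, 305:53--74, 2002.

\bibitem{CH} A.~Chailloux and P.~Hermouet. On the quantum equivalence between $S|\mathrm{LWE}\rangle$ and ISIS. In \emph{CRYPTO}, 2026. arXiv:2510.06097.

\bibitem{GZ} A.~Galanis and X.~Zhang. Sampling colourings of $G(n,d/n)$ down to non-reconstruction. arXiv:2611.40185, 2026.

\bibitem{JNZ} S.~P. Jordan, Q.~T. Nguyen, and L.~Zhou. Regev's reduction reaches reconstruction. arXiv:2611.10283, 2026.

\bibitem{JSW} S.~P. Jordan, N.~Shutty, M.~Wootters, A.~Zalcman, A.~Schmidhuber, R.~King, S.~V. Isakov, T.~Khattar, and R.~Babbush. Optimization by decoded quantum interferometry. \emph{Nature}, 646:831--836, 2025.

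\bibitem{Kramer} M.~J. Kramer, E.~Gil-Fuster, B.~D.~M. Jones, J.~Eisert, and F.~J. Schreiber. A provable quantum advantage for approximate optimization via decoded quantum interferometry. arXiv:2610.02145, 2026.

\bibitem{MK} J.~J. Metzner and E.~J. Kapturowski. A general decoding technique applicable to replicated file disagreement location and concatenated code decoding. \emph{IEEE Trans. Inf. Theory}, 36(4):911--917, 1990.

\bibitem{MM} M.~M\'ezard and A.~Montanari. Reconstruction on trees and spin glass transition. \emph{J. Stat. Phys.}, 124(6):1317--1350, 2006.

\bibitem{Prange} E.~Prange. The use of information sets in decoding cyclic codes. \emph{IRE Trans. Inf. Theory}, 8(5):5--9, 1962.

\bibitem{RS} S.~Ragavan and N.~Shutty. Quantum algorithms for OPI variants beyond locality and classical decodability. arXiv:2610.00502, 2026.

\bibitem{Regev} O.~Regev. On lattices, learning with errors, random linear codes, and cryptography. \emph{J. ACM}, 56(6):34, 2009.

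\bibitem{Shutty} N.~Shutty, A.~Mandal, S.~Ragavan, Q.~Buzet, A.~Chailloux, N.~C. Rubin, A.~Khan, S.~Boulebnane, R.~Shaydulin, J.~Azariah, and S.~P. Jordan. Optimization using locally-quantum decoders. arXiv:2604.24633, 2026.

\bibitem{STV} M.~Sudan, L.~Trevisan, and S.~Vadhan. Pseudorandom generators without the XOR lemma. \emph{J. Comput. Syst. Sci.}, 62(2):236--266, 2001.

\bibitem{YZ} T.~Yamakawa and M.~Zhandry. Verifiable quantum advantage without structure. \emph{J. ACM}, 71(3), 2024. arXiv:2204.02063.

\bibitem{Zhou} L.~Zhou, N.~Shutty, M.~Sellke, and S.~P. Jordan. Gibbs sampling in the shattered phase by decoded quantum interferometry. arXiv:2609.40345, 2026.

\end{thebibliography}
\end{document}
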